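\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ldet}{ldet}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\corr}{corr}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Spp}{\mathbb{S}^n_{++}}
\newcommand{\zM}{z_{\mathrm{MESP}}}
\newcommand{\zC}{z_{\mathrm{chain}}}
\newcommand{\zG}{z_{\mathrm{grid}}}
\newcommand{\zL}{z_{\mathrm{linx}}}
\newcommand{\fN}{f_{\mathrm{NLP}}}
\newcommand{\fF}{f_{\mathrm{Fact}}}
\newcommand{\fL}{f_{\mathrm{linx}}}
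\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Crossing the forbidden region:\\ chained NLP-Id bounds for maximum-entropy sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The NLP-Id relaxation of the maximum-entropy sampling problem is guaranteed to be convex only when its scaling parameter avoids a ``forbidden region''. By chaining NLP-Id objectives, and changing the parameter along the way, we obtain convex relaxations throughout that region. For positive-definite covariance matrices, the resulting bound dominates the NLP, (double-scaled) linx and (augmented) factorization bounds, their complements, and all of their mixtures. For almost every such matrix, it is either exact or strictly better than the optimally double-scaled linx bound. A version of polynomial size is exact on autoregressive instances for which all of these bounds, and the BQP bound, have gaps that grow linearly with the dimension.
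\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:int}

The NLP bound of \cite{AFLW96,AFLW99} is the oldest convex-programming bound for the maximum-entropy sampling problem (MESP). In practice, it has largely given way to the linx bound (see \cite{Ans20}) and the factorization bound (see \cite{Nik15,LiXie}). Their strongest forms are the ``double-scaled'' linx bound of \cite{SK} and the ``augmented'' factorization bound of \cite{Li25}. The three families come from different determinantal identities, and only partial comparisons between them are available. For example, \cite{SK} proved that linx dominates the average of the factorization bound and its complement, and further comparisons can be found in \cite{PFLrel}. The usual way to profit from several of these bounds at once is to mix them (see \cite{Mixing}).

Recently, \cite{AFLLP} revisited the simplest NLP bound, NLP-Id, as a function of its scaling parameter $\gamma$. They proved that its objective is concave for $\gamma\ge 1/\lambda_{\min}$, in addition to the classical range $\gamma\le 1/\lambda_{\max}$, where $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of the covariance matrix. In the ``forbidden region'' between these intervals, they found that the bound can be better, but that concavity can fail. This raises two questions. Can the forbidden region be reached by convex programming, for every instance? And how strong are the bounds that we would get?

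We answer both by using the two intervals of concavity alternately. We move from a simple matrix to the covariance matrix by steps that go up or down in the L\"owner order. A step up is relaxed with a parameter from one interval, and a step down with a parameter from the other. It turns out that the NLP, linx and factorization bounds are all consequences of this one construction, and that it yields more than they do together. A single step down is the relaxation of a difference of entropies given in \cite{AFLW01} for remote sampling, and developed further in \cite{PFLhyper}. To our knowledge, the chaining of such steps is new.

\smallskip
\noindent{\bf Organization and contributions.}
In \S\ref{sec:prelim}, we recall MESP and its standard bounds. In \S\ref{sec:chains}, we define chains and the \emph{chain bound}, and we extend NLP-Id to a convex relaxation for every $\gamma>0$ (Theorem~\ref{thm:allgamma}). In \S\ref{sec:dominance}, we prove our main results. The chain bound dominates every NLP, linx and factorization bound, their complements and their mixtures (Theorem~\ref{thm:dom}). For almost every covariance matrix, it is exact or strictly better than the best double-scaled linx bound (Theorem~\ref{thm:strict}). The chain bound optimizes over all chains, and we do not know how to compute it efficiently. So, in \S\ref{sec:grid}, we give a convex program of polynomial size that optimizes over exponentially many chains and can be placed on top of any standard bound (Theorem~\ref{thm:grid}). It yields a sharp eigenvalue bound (Theorem~\ref{thm:pair}), and it is exact on instances where every mixture of standard and BQP bounds has a gap of order $n$ (Theorem~\ref{thm:sep}). Our results are theoretical, and we report no computational experiments.

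\smallskip
\noindent{\bf Notation.}
Throughout, $N:=\{1,\dots,n\}$, $\e$ is an all-one vector, $I$ is an identity matrix, and $\Spp$ is the set of symmetric positive-definite matrices of order $n$. The L\"owner order is $\preceq$, the Hadamard product is $\circ$, and $\ldet$ is the logarithm of the determinant. For $x\in[0,1]^n$, we always write $X:=\Diag(x)$, and for $x\in(0,1)^n$, we write
\[
R:=X^{-1}-I,\qquad H(x):=-\textstyle\sum_i\big(x_i\log x_i+(1-x_i)\log(1-x_i)\big).
\]
The letter $D$, possibly decorated, always means a diagonal positive-definite matrix, and $d$ is its diagonal. The submatrix of $C$ with rows $S$ and columns $T$ is $C_{S,T}$, and $C/C_{T,T}$ is a Schur complement. We put $\corr_{ij}(C):=C_{ij}/\sqrt{C_{ii}C_{jj}}$, and $y^S:=\prod_{i\in S}y_i$. Scalar functions act on symmetric matrices through their eigenvalues. The eigenvalues of $C$ are $\lambda_{\max}=\lambda_1\ge\dots\ge\lambda_n=\lambda_{\min}$.

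\section{MESP and its standard bounds}\label{sec:prelim}

\noindent{\bf MESP.}
Let $C\in\Spp$, let $0<s<n$ be an integer, and let $P:=\{x\in[0,1]^n:\e^\top x=s\}$. Writing $S(x)$ for the support of $x$, the problem is
\[
\zM(C,s):=\max\left\{\ldet C_{S(x),S(x)}~:~x\in P\cap\{0,1\}^n\right\}.
\]
It originates in \cite{SW}, it is NP-hard (see \cite{KLQ}), and it is the subject of the book \cite{FLbook}. Each of the next three bounds is the maximum over $P$ of a concave objective.

\medskip
\noindent{\bf NLP bound} (see \cite{AFLW99}).
For $D\succeq C$, $p\ge\e$, and $\gamma>0$ with $\gamma d_i\le\exp(p_i-\sqrt{p_i})$ for all $i$, the objective is
\[
\fN(x):=\ldet\left(\Diag((\gamma d)^x)+\gamma\Diag(x^{p/2})(C-D)\Diag(x^{p/2})\right)-s\log\gamma,
\]
with powers taken componentwise. Setting $D:=\gamma^{-1}I$ and $p:=\e$ gives the objective of NLP-Id$(\gamma)$,
\[
\ldet\left(I+X^{1/2}(\gamma C-I)X^{1/2}\right)-s\log\gamma .
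\]
This expression makes sense for every $\gamma>0$. By \cite{AFLLP}, it is concave when $\gamma$ is outside the \emph{forbidden region} $(1/\lambda_{\max},1/\lambda_{\min})$.

\medskip
\noindent{\bf Factorization bound} (see \cite{Nik15,LiXie,Li25}).
Let $0\le t\le\lambda_{\min}$. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $X^{1/2}(C-tI)X^{1/2}$, and let $\mu_0:=+\infty$. By \cite[Lem.~13]{Nik15}, exactly one integer $\iota\in[0,s)$ satisfies
\[
\mu_\iota>\bar\mu:=\tfrac{1}{s-\iota}\textstyle\sum_{k>\iota}\mu_k\ge\mu_{\iota+1}.
\]
The objective is
\[
\fF(x):=\textstyle\sum_{k=1}^{\iota}\log(t+\mu_k)+(s-\iota)\log(t+\bar\mu).
\]
The ordinary bound has $t=0$, and the augmented bound has $t=\lambda_{\min}$.

\medskip
\noindent{\bf Linx bound} (see \cite{Ans20,gscale,SK}).
For $a,b\in\mathbb{R}^n_{++}$, the double-scaled objective is
\[
\fL(x;a,b):=\tfrac12\ldet\big(C\Diag(a\circ x)C+\Diag(b\circ(\e-x))\big)
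-\tfrac12\textstyle\sum_i\big(x_i\log a_i+(1-x_i)\log b_i\big).
\]
Ordinary and generalized scaling are special cases. We let $\zL(C,s):=\max_{x\in P}\inf_{a,b}\fL(x;a,b)$, which is at least as good as the bound from any fixed $a,b$.

\medskip
\noindent{\bf Complementing and mixing.}
Any of these objectives can be formed for the data $(C^{-1},n-s)$, evaluated at $\e-x$, and increased by $\ldet C$. This gives its \emph{complementary} version. A \emph{standard objective} is any of $\fN$, $\fF$, $\fL$, with any admissible parameters, or its complementary version. A \emph{standard bound} is the maximum over $P$ of a convex combination of standard objectives (see \cite{Mixing}).

\medskip
\noindent{\bf BQP bound} (see \cite{Ans18}).
This bound uses an additional matrix variable $Y$. For $\gamma>0$, it maximizes $\ldet(\gamma C\circ Y+I-X)-s\log\gamma$ over a convex set that contains $(x,xx^\top)$ for every binary $x\in P$. We do not count it as standard, and we do not claim to dominate it in general.

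\section{A convex relaxation for every $\gamma$}\label{sec:chains}

For $C\in\Spp$ and $x\in[0,1]^n$, let
\[
f(x;C,D):=\ldet\left(D+X^{1/2}(C-D)X^{1/2}\right)-\textstyle\sum_i(1-x_i)\log d_i .
\]
The matrix here is $X^{1/2}CX^{1/2}+(I-X)D\succ0$. So $f$ is continuous in $x$ and nondecreasing in $C$. At binary $x$, it equals $\ldet C_{S(x),S(x)}$, whatever $D$ is. On $P$, the function $f(\cdot\,;C,\gamma^{-1}I)$ is the objective of NLP-Id$(\gamma)$. With $A:=D^{-1/2}CD^{-1/2}-I$, we have
\begin{equation}\label{eq:fA}
f(x;C,D)=\ldet(I+XA)+\textstyle\sum_i x_i\log d_i .
\end{equation}

\begin{definition}[links]
Let $C',C\in\Spp$. A matrix $D$ gives an \emph{ascending link} from $C'$ to $C$ if $D\preceq C'\preceq C$, and a \emph{descending link} from $C'$ to $C$ if $D\succeq C'\succeq C$. In both cases, the \emph{link function} is
\[
\delta(x):=f(x;C,D)-f(x;C',D).
\]
\end{definition}

For $x\in(0,1)^n$, taking out the factor $X^{1/2}$ on both sides of each matrix gives
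\begin{equation}\label{eq:delta}
\delta(x)=\ldet(C+DR)-\ldet(C'+DR).
\end{equation}

The descending case of the next lemma follows from \cite[Thm.~4.1]{AFLW01}. The case $C'=D=\gamma^{-1}I$ gives the two intervals of \cite{AFLLP}, and our proof adapts their Hadamard-square form of the Hessian.

\begin{lemma}\label{lem:link}
Every link function is concave on $[0,1]^n$.
\end{lemma}

\begin{proof}
By continuity, it suffices to consider $x\in(0,1)^n$. Let
\[
K:=A(I+XA)^{-1}=X^{-1}-X^{-1}(X^{-1}+A)^{-1}X^{-1}.
\]
The function $\ldet(I+XA)$ has gradient $\diag(K)$ and Hessian $-K\circ K$. Because $A\succ-I$, we have $X^{-1}+A\succ0$. So $K$ is nondecreasing in $A$, and it vanishes for $A=0$. Define $K'$ in the same way from $C'$. An ascending link has $K\succeq K'\succeq0$, and a descending link has $K\preceq K'\preceq0$. In both cases, \eqref{eq:fA} and the Schur product theorem give
\[
\nabla^2\delta(x)=-(K-K')\circ(K+K')\preceq0. \qedhere
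\]
\end{proof}

To start a chain, we use Hadamard's inequality, for a matrix or for its inverse. Let
\[
h(x;C):=\min\left\{\textstyle\sum_i x_i\log C_{ii}\,,~~\ldet C+\sum_i(1-x_i)\log (C^{-1})_{ii}\right\}.
\]
This function is concave in $x$. At binary $x$, it is at least $\ldet C_{S(x),S(x)}$, with equality if $C$ is diagonal. For the second term, this uses $\det C_{S,S}=\det C\cdot\det (C^{-1})_{N\setminus S,N\setminus S}$. Note also that $h(x;D)=f(x;D,D)$.

\begin{definition}[chains and the chain bound]
A \emph{chain} for $C$ is a sequence $C_0,C_1,\dots,C_m=C$ in $\Spp$, with $m\ge0$, together with a link from $C_{k-1}$ to $C_k$ for each $k=1,\dots,m$. Each link has its own matrix $D$. If the link functions are $\delta_1,\dots,\delta_m$, then the \emph{objective} of the chain is
\[
g(x):=h(x;C_0)+\delta_1(x)+\dots+\delta_m(x).
\]
We let $\Phi(x;C)$ be the infimum of $g(x)$ over all chains for $C$. The \emph{chain bound} is
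\[
\zC(C,s):=\max\{\Phi(x;C):x\in P\}.
\]
\end{definition}

\begin{theorem}\label{thm:valid}
Every chain objective is concave on $[0,1]^n$. The function $\Phi(\cdot\,;C)$ is finite, concave and upper semicontinuous there, and it equals $\ldet C_{S(x),S(x)}$ at binary $x$. In particular, $\zC(C,s)$ is attained, and $\zC(C,s)\ge\zM(C,s)$.
\end{theorem}

\begin{proof}
Concavity of $g$ follows from Lemma~\ref{lem:link}. At binary $x$, the link functions telescope, so $g(x)\ge\ldet C_{S(x),S(x)}$. Equality holds for the chain that descends from $\lambda_{\max}I$ to $C$ in one link. By concavity, every $g$ is bounded below on $[0,1]^n$ by $\min_S\ldet C_{S,S}$. So $\Phi$ is a finite infimum of continuous concave functions.
\end{proof}

Two links are enough to carry NLP-Id across the forbidden region.

\begin{theorem}\label{thm:allgamma}
For $\gamma>0$, let $C_\gamma$ be obtained from $C$ by raising each eigenvalue below $1/\gamma$ to $1/\gamma$, and let $D_\gamma:=\max\{\lambda_{\max},1/\gamma\}I$. Then
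\[
g_\gamma(x):=f(x;C_\gamma,\gamma^{-1}I)+f(x;C,D_\gamma)-f(x;C_\gamma,D_\gamma)
\]
is concave in $x$, continuous in $\gamma$, and equal to $\ldet C_{S(x),S(x)}$ at binary $x$. For $\gamma$ outside the forbidden region, it coincides on $P$ with the objective of {\rm NLP-Id}$(\gamma)$.
\end{theorem}

\begin{proof}
This is the objective of the chain that ascends from $\gamma^{-1}I$ to $C_\gamma$ using $\gamma^{-1}I$, and then descends to $C$ using $D_\gamma$. If $\gamma\le1/\lambda_{\max}$, then the first and third terms cancel. If $\gamma\ge1/\lambda_{\min}$, then the second and third terms cancel.
\end{proof}

\begin{example}
Let $C$ be the circulant matrix with first row $(71,54,46,54)$, and let $s:=2$. The eigenvalues are $225,25,25,9$, and $\zM=\log(71^2-46^2)=\log2925$. By concavity and symmetry, each $g_\gamma$ is maximized over $P$ at $\e/2$. The endpoints $\gamma=1/225$ and $\gamma=1/9$ of the forbidden region give the NLP-Id bounds $\log8125$ and $\log3757$. For $\gamma=1/25$, we get the exact value
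\[
g_\gamma(\e/2)=\log(125\cdot25)+\log\tfrac{9+225}{25+225}=\log2925. \tag*{$\clubsuit$}
\]
\end{example}

Next, we collect the rules that $\Phi$ obeys. Parts (ii), (iii) and (v) say that nothing is gained by scaling, by complementing, or by eliminating the fixed variables of a branch-and-bound subproblem.

\begin{lemma}\label{lem:rules}
Let $x\in[0,1]^n$ and $C,C'\in\Spp$.
\begin{itemize}
\item[\rm(i)] For every link from $C'$ to $C$, we have $\Phi(x;C)\le\Phi(x;C')+\delta(x)$.
\item[\rm(ii)] $\Phi(x;D^{1/2}CD^{1/2})=\Phi(x;C)+\sum_ix_i\log d_i$.
\item[\rm(iii)] $\Phi(\e-x;C^{-1})+\ldet C=\Phi(x;C)$.
\item[\rm(iv)] If $C'\preceq C$, then $0\le\Phi(x;C)-\Phi(x;C')\le\ldet C-\ldet C'$. Moreover, $\Phi(x;\cdot)$ is continuous.
\item[\rm(v)] Let $T:=\{i:x_i=1\}$, let $F:=\{i:0<x_i<1\}$ be nonempty, and let $\bar C:=(C/C_{T,T})_{F,F}$. Then $\Phi(x;C)=\ldet C_{T,T}+\Phi(x_F;\bar C)$.
\end{itemize}
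\end{lemma}

\begin{proof}
(i) Append the link to a chain for $C'$.

(ii) Multiply every matrix of a chain by $D^{1/2}$ on both sides. The link functions do not change, and $h$ increases by $\sum_ix_i\log d_i$.

(iii) Invert every matrix of a chain. This exchanges ascending and descending links. Replacing $x$ by $\e-x$ inverts $R$, and
\[
\ldet(C^{-1}+D^{-1}R^{-1})=\ldet(C+DR)-\ldet C-\ldet(DR).
\]
By \eqref{eq:delta} and continuity, the $k$-th new link function has the value $\delta_k(x)-\ldet C_k+\ldet C_{k-1}$ at $\e-x$. Also, $h(\e-x;C_0^{-1})=h(x;C_0)-\ldet C_0$. Summing gives the claim.

(iv) There is a descending link from $C$ to $C'$, and its link function is nonpositive. So (i) gives the first inequality. Applying it to the inverses and using (iii) gives the second. If $e^{-\eta}C\preceq C'\preceq e^{\eta}C$, then the first inequality and (ii) give $|\Phi(x;C')-\Phi(x;C)|\le n\eta$.

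(v) Suppose that $x_i=0$, and let $U:=N\setminus\{i\}$. We claim that $\Phi(x;C)=\Phi(x_U;C_{U,U})$.

Deleting row and column $i$ throughout a chain for $C$ gives a chain for $C_{U,U}$, with the same link values by \eqref{eq:fA}. The value of $h$ does not increase, because $\det C_0\cdot(C_0^{-1})_{ii}=\det(C_0)_{U,U}$ and $(C_0^{-1})_{U,U}\succeq((C_0)_{U,U})^{-1}$. This proves ``$\ge$''.

Conversely, for $\eta>0$ and a sufficiently large scalar $\kappa$, we have $C\preceq e^\eta C_{U,U}\oplus\kappa$. Appending the block $\kappa$ to every matrix of a chain for $e^\eta C_{U,U}$ does not change its value at $x$. So (iv) and (ii) give $\Phi(x;C)\le\Phi(x_U;C_{U,U})+n\eta$. Letting $\eta\to0$ proves the claim.

If instead $x_i=1$, then the claim, (iii), and $(C^{-1})_{U,U}=(C/C_{ii})^{-1}$ give $\Phi(x;C)=\log C_{ii}+\Phi(x_U;C/C_{ii})$. Now eliminate the binary components one at a time.
\end{proof}

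\section{Analysis of the strength of the chain bound}\label{sec:dominance}

\subsection{The NLP and factorization bounds}

At any given point, these two objectives are matched by a single step.

\begin{lemma}\label{lem:nlpfact}
For $x\in P$ and all admissible parameters, we have $\Phi(x;C)\le f(x;C,D)\le\fN(x)$ and $\Phi(x;C)\le\fF(x)$.
\end{lemma}

\begin{proof}
For $D\succeq C$, the chain that descends from $D$ to $C$ using $D$ has objective $f(x;C,D)$. Taking out the factor $\Diag((\gamma d)^x)$, we get
\[
\fN(x)=\ldet\left(I-(-A)^{1/2}\Diag(y)(-A)^{1/2}\right)+\textstyle\sum_ix_i\log d_i\,,
\]
where $y_i:=x_i^{p_i}(\gamma d_i)^{1-x_i}$. We have $y_i\le x_i(x_ie^{1-x_i})^{p_i-1}\le x_i$, as also observed in the proof of \cite[Lem.~11]{PFLhyper}. Replacing $y$ by $x$ does not increase the right-hand side, and it gives \eqref{eq:fA}.

For the factorization objective, let $G:=(C-tI)^{1/2}$ and $M:=GXG$, which has eigenvalues $\mu_1,\dots,\mu_n$. Let $q(\mu):=1$ for $\mu\le\bar\mu$, let $q(\mu):=\bar\mu/\mu$ for $\mu>\bar\mu$, and define
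\[
C_0:=tI+Gq(M)G .
\]
Then $tI\preceq C_0\preceq C$. The eigenvalues of $X^{1/2}(C_0-tI)X^{1/2}$ are those of $q(M)M$, namely $\min\{\mu_k,\bar\mu\}$, and they sum to $s\bar\mu$. If $t=0$, then $\bar\mu>0$ because $\rank(M)\ge s$. So $C_0\succ0$ in all cases. By Jensen's inequality,
\[
\Phi(x;C_0)\le\textstyle\sum_ix_i\log(C_0)_{ii}\le s\log\big(\Tr(XC_0)/s\big)=s\log(t+\bar\mu).
\]
It remains to see that
\[
\Phi(x;C)-\Phi(x;C_0)\le\textstyle\sum_{k=1}^{\iota}\log\frac{t+\mu_k}{t+\bar\mu}\,.
\]
For $t>0$, the right-hand side is the value of the ascending link from $C_0$ to $C$ given by $tI$. For $t=0$, it is $\ldet C-\ldet C_0$, and Lemma~\ref{lem:rules}(iv) applies.
\end{proof}

\subsection{The linx bound}

For linx, we do not exhibit a chain. Instead, we fix $x$, let the covariance matrix vary, and examine a matrix at which $\Phi$ compares worst with linx. This is in the spirit of comparison arguments for Hamilton--Jacobi equations (see \cite{CL}). The two kinds of links give the two halves of the following optimality condition.

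\begin{lemma}\label{lem:touch}
Let $x\in(0,1)^n$, let $V$ be differentiable on $\Spp$, and suppose that $L$ maximizes $\Phi(x;\cdot)-V$ over $\Spp$. Then, whenever $D^-\preceq L\preceq D^+$, we have
\[
(L+D^+R)^{-1}\preceq\nabla V(L)\preceq(L+D^-R)^{-1}.
\]
\end{lemma}

\begin{proof}
By continuity, we may assume that $D^-\prec L\prec D^+$. Let $w\in\mathbb{R}^n$, let $\eta>0$ be small, and put $L':=L-\eta ww^\top$. Then $D^-$ gives an ascending link from $L'$ to $L$. By the maximality of $L$, Lemma~\ref{lem:rules}(i), and \eqref{eq:delta},
\[
V(L)-V(L')\le\Phi(x;L)-\Phi(x;L')\le\ldet(L+D^-R)-\ldet(L'+D^-R).
\]
Dividing by $\eta$ and letting $\eta\to0$ gives $w^\top\nabla V(L)w\le w^\top(L+D^-R)^{-1}w$. The other inequality follows in the same way from the descending link from $L+\eta ww^\top$ to $L$ given by $D^+$.
\end{proof}

For $0\le\epsilon<1$, let
\[
V_\epsilon(L):=\tfrac12\ldet(L^2-2\epsilon L+I).
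\]
We will see that $V_0$ is a normalized form of the linx objective. The perturbation $\epsilon>0$ turns the condition of Lemma~\ref{lem:touch} into a contraction, which forces the maximizer to be diagonal.

\begin{lemma}\label{lem:key}
For $x\in(0,1)^n$ and $L\in\Spp$, we have
\begin{equation}\label{eq:key}
\Phi(x;L)\le V_0(L)-\tfrac12H(x).
\end{equation}
\end{lemma}

\begin{proof}
Fix $0<\epsilon<1$. We have $V_\epsilon(L)=\Tr\omega(L)$, where $\omega(\lambda):=\frac12\log(\lambda^2-2\epsilon\lambda+1)$, and
\[
\omega'(\lambda)=\frac{\lambda-\epsilon}{\lambda^2-2\epsilon\lambda+1}\,,\qquad
\omega'(\lambda)-\frac1\lambda=\frac{\epsilon\lambda-1}{\lambda(\lambda^2-2\epsilon\lambda+1)}\,.
\]

\smallskip
\noindent\emph{Step 1: $\Phi(x;\cdot)-V_\epsilon$ has a maximizer.}
Raise the eigenvalues of a matrix that are below $\epsilon$ to $\epsilon$. This does not increase $V_\epsilon$, and by Lemma~\ref{lem:rules}(iv), it does not decrease $\Phi$. Then lower the eigenvalues above $1/\epsilon$ to $1/\epsilon$. This does not increase $V_\epsilon-\ldet$, and it does not decrease $\Phi-\ldet$. So it suffices to maximize over the compact set $\{L:\epsilon I\preceq L\preceq\epsilon^{-1}I\}$. By continuity, a maximizer $\hat L$ over $\Spp$ exists.

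\smallskip
\noindent\emph{Step 2: $\hat L$ is diagonal.}
Let $D^-\preceq\hat L\preceq D^+$. By Lemma~\ref{lem:touch}, $\nabla V_\epsilon(\hat L)=\omega'(\hat L)$ is positive definite, so $\hat L\succ\epsilon I$. Inverting the inequalities of that lemma and subtracting $\hat L$, we get
\[
D^-R\preceq\tau(\hat L)\preceq D^+R,\qquad\text{where }~
\tau(\lambda):=\frac1{\omega'(\lambda)}-\lambda=\frac{1-\epsilon\lambda}{\lambda-\epsilon}\,.
\]
The inverse function of $\tau$ is
\[
\sigma(u):=\frac{1+\epsilon u}{u+\epsilon}=\epsilon+\frac{1-\epsilon^2}{u+\epsilon}\,,
\]
which reverses the L\"owner order on $\Spp$. Therefore,
\begin{equation}\label{eq:iterate}
D^-\preceq\hat L\preceq D^+\quad\Longrightarrow\quad\sigma(D^+R)\preceq\hat L\preceq\sigma(D^-R).
\end{equation}
The new bounds are again diagonal and positive definite, so we can iterate \eqref{eq:iterate}. For $u>0$,
\[
\left|\frac{u\,\sigma'(u)}{\sigma(u)}\right|=\frac{1-\epsilon^2}{1+\epsilon^2+\epsilon(u+1/u)}\le\frac{1-\epsilon}{1+\epsilon}\,.
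\]
So each iteration multiplies $\max_i\log(d_i^+/d_i^-)$ by at most $(1-\epsilon)/(1+\epsilon)$. Because $d_i^-\le\hat L_{ii}\le d_i^+$, both bounds converge to $\Diag(\diag(\hat L))$. Hence $\hat L$ is diagonal.

\smallskip
\noindent\emph{Step 3: the value at $\hat L$.}
We have $\Phi(x;\hat L)\le\sum_ix_i\log\hat L_{ii}$. For $\lambda>0$, the weighted arithmetic--geometric mean inequality gives
\[
\lambda^2-2\epsilon\lambda+1\ge(1-\epsilon)(\lambda^2+1)\ge(1-\epsilon)\,\lambda^{2x_i}x_i^{-x_i}(1-x_i)^{-(1-x_i)}.
\]
Using this with $\lambda:=\hat L_{ii}$, and using $V_\epsilon\le V_0$, we find that every $L\in\Spp$ satisfies
\[
\Phi(x;L)-V_0(L)\le\Phi(x;\hat L)-V_\epsilon(\hat L)\le-\tfrac12H(x)-\tfrac n2\log(1-\epsilon).
\]
Letting $\epsilon\to0$ completes the proof.
\end{proof}

Next, we reduce the double-scaled objective, at any point of the cube, to the right-hand side of \eqref{eq:key}.

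\begin{lemma}\label{lem:reduce}
Let $x\in[0,1]^n$ be nonbinary, and let $T,F,\bar C$ be as in Lemma~\ref{lem:rules}(v). For $y\in\mathbb{R}^F_{++}$, let $L_y:=\Diag(y)^{1/2}\bar C\Diag(y)^{1/2}$ and
\[
\Delta(y):=V_0(L_y)-\tfrac12H(x_F)-\Phi(x_F;L_y).
\]
Then $\Delta$ attains its minimum, and for all $a,b\in\mathbb{R}^n_{++}$,
\[
\fL(x;a,b)-\Phi(x;C)\ge\min_y\Delta(y)\ge0 .
\]
\end{lemma}

\begin{proof}
Let $\alpha:=a\circ x$ and $\beta:=b\circ(\e-x)$. The Cauchy--Binet formula, applied to the $n\times2n$ matrix with blocks $C\Diag(\alpha)^{1/2}$ and $\Diag(\beta)^{1/2}$, gives
\begin{equation}\label{eq:CB}
\det\big(C\Diag(\alpha)C+\Diag(\beta)\big)=\textstyle\sum_{|J|=|J'|}(\det C_{J,J'})^2\,\alpha^{J'}\beta^{N\setminus J}.
\end{equation}
We keep only the terms with $J=T\cup U$ and $J'=T\cup U'$, where $U,U'\subseteq F$. For these, $|\det C_{J,J'}|=\det C_{T,T}\,|\det\bar C_{U,U'}|$. The factors $a_i$ and $b_i$ with $i\notin F$ cancel against the linear part of $\fL$. Hence
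\[
2\fL(x;a,b)\ge2\ldet C_{T,T}+\log\sum_{|U|=|U'|}(\det\bar C_{U,U'})^2\frac{\alpha^{U'}}{\beta^{U}}
+\sum_{i\in F}\log\frac{\beta_i}{a_i^{x_i}b_i^{1-x_i}}\,.
\]
Put $y_i:=\sqrt{\alpha_i/\beta_i}$ for $i\in F$. The last sum equals $-2\sum_{i\in F}x_i\log y_i-H(x_F)$. In the first sum, the pairs $(U,U')$ and $(U',U)$ have the same squared minor, and the geometric mean of their weights is $y^Uy^{U'}$. So that sum is at least
\[
\textstyle\sum_{|U|=|U'|}(\det\bar C_{U,U'})^2y^Uy^{U'}=\det(I+L_y^2).
\]
Therefore,
\[
\fL(x;a,b)\ge\ldet C_{T,T}+V_0(L_y)-\textstyle\sum_{i\in F}x_i\log y_i-\tfrac12H(x_F).
\]
By Lemma~\ref{lem:rules}(ii) and (v), the right-hand side is $\Phi(x;C)+\Delta(y)$. By Lemma~\ref{lem:key}, $\Delta\ge0$.

Finally, $\Delta(y)$ differs from $V_0(L_y)-\sum_ix_i\log y_i$ by a constant. Keeping only the term $U=U'=\{i:y_i>1\}$ of $\det(I+L_y^2)$, we see that $\Delta(y)$ is at least a constant plus $\sum_{i\in F}\min\{x_i,1-x_i\}|\log y_i|$. So the minimum is attained.
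\end{proof}

We can now state our first main result.

\begin{theorem}\label{thm:dom}
Let $C\in\Spp$ and $0<s<n$. At every $x\in P$, the value $\Phi(x;C)$ is at most the value of every standard objective. Consequently, $\zC(C,s)$ lies between $\zM(C,s)$ and every standard bound.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:nlpfact} covers $\fN$ and $\fF$. Lemma~\ref{lem:reduce} covers $\fL$ at nonbinary points. At binary points, $\fL$ and $\Phi$ both equal $\ldet C_{S(x),S(x)}$. The complementary versions follow from Lemma~\ref{lem:rules}(iii).
\end{proof}

\begin{remark}
The comparison is pointwise, so it persists under side constraints on $x$. By Lemma~\ref{lem:rules}(ii), it also covers the generalized scaling of the factorization bound from \cite{gscale}. Moreover, finitely many chains suffice for any accuracy $\eta>0$. Indeed, the relatively open sets $\{x\in P:g(x)<\zC+\eta\}$ cover the compact set $P$.
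\end{remark}

\subsection{Strict improvement}

We now show that the inequality for linx is almost never tight. For distinct $i,j\notin T$, let $\rho_{ij\cdot T}:=\corr_{ij}(C/C_{T,T})$ be the partial correlation of $i$ and $j$ given $T$.

\begin{definition}
A matrix $C\in\Spp$ is \emph{generic} if $|\rho_{ij\cdot T}|\ne|\rho_{ij\cdot T'}|$ whenever $i\ne j$ and $T\subsetneq T'\subseteq N\setminus\{i,j\}$.
\end{definition}

The generic matrices form an open set whose complement in $\Spp$ has measure zero, because each $\rho_{ij\cdot T}^2-\rho_{ij\cdot T'}^2$ is a nonzero rational function of $C$. To see that it is nonzero, pick $k\in T'\setminus T$, and modify the identity matrix by setting $C_{ik}=C_{ki}=C_{jk}=C_{kj}:=1/2$. Then $\rho_{ij\cdot T}=0$ and $\rho_{ij\cdot T'}=-1/3$.

\begin{lemma}\label{lem:equality}
If equality holds in \eqref{eq:key}, then $|\corr_{ij}(L)|=|\corr_{ij}(L^{-1})|$ for all $i\ne j$.
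\end{lemma}

\begin{proof}
By Lemma~\ref{lem:key}, $L$ maximizes $\Phi(x;\cdot)-V_0$. We have $\nabla V_0(L)=(L+L^{-1})^{-1}$. So Lemma~\ref{lem:touch} gives $D^-R\preceq L^{-1}\preceq D^+R$ whenever $D^-\preceq L\preceq D^+$. In terms of $W:=R^{1/4}LR^{1/4}$, this says that for all $D$,
\[
D\preceq W~\Rightarrow~D\preceq W^{-1},\qquad\quad W\preceq D~\Rightarrow~W^{-1}\preceq D.
\]
The first implication, applied to $D^{-1}$, is the converse of the second. So $W$ and $W^{-1}$ have the same diagonal upper bounds. Taking interiors, we get $\{d:D\succ W\}=\{d:D\succ W^{-1}\}$.

By making the other components of $d$ large, we see that the projection of the first set onto the coordinates $i,j$ is
\[
\left\{(d_i,d_j)~:~d_i>W_{ii},~d_j>W_{jj},~(d_i-W_{ii})(d_j-W_{jj})>W_{ij}^2\right\}.
\]
This set determines $W_{ii}$, $W_{jj}$ and $W_{ij}^2$. Hence $|\corr_{ij}(W)|=|\corr_{ij}(W^{-1})|$. Correlations are unaffected by positive diagonal scaling, so the same holds for $L$.
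\end{proof}

\begin{theorem}\label{thm:strict}
Let $C$ be generic, and let $0<s<n$. Then
\[
\zC(C,s)=\zM(C,s)\qquad\text{or}\qquad\zC(C,s)<\zL(C,s).
\]
\end{theorem}

\begin{proof}
Let $x$ maximize $\Phi(\cdot\,;C)$ over $P$. If $x$ is binary, then the first alternative holds. Otherwise, let $T,F,\bar C$ be as in Lemma~\ref{lem:rules}(v). Because $s$ is an integer, $|F|\ge2$.

If $F=\{i,j\}$, then $x_i+x_j=1$ and $|T|=s-1$. So
\[
\Phi(x;C)\le\ldet C_{T,T}+x_i\log\bar C_{ii}+x_j\log\bar C_{jj}\,.
\]
The right-hand side is a convex combination of the objective values of $T\cup\{i\}$ and $T\cup\{j\}$ in MESP. Again, the first alternative holds.

If $|F|\ge3$, then pick distinct $i,j\in F$, and let $T':=(T\cup F)\setminus\{i,j\}$, which properly contains $T$. For every $y$, we have $\corr_{ij}(L_y)=\rho_{ij\cdot T}$ and $\corr_{ij}(L_y^{-1})=-\rho_{ij\cdot T'}$. By genericity and Lemma~\ref{lem:equality}, $\Delta(y)>0$ for every $y$. So Lemma~\ref{lem:reduce} gives
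\[
\zL(C,s)\ge\inf_{a,b}\fL(x;a,b)\ge\Phi(x;C)+\min_y\Delta(y)>\zC(C,s). \qedhere
\]
\end{proof}

\begin{remark}
The improvement does not require a search over long chains. If $L$ violates the conclusion of Lemma~\ref{lem:equality}, then one of the inequalities of Lemma~\ref{lem:touch} fails for $V_0$, in some direction $w$. The corresponding rank-one link from $L'=L\mp\eta ww^\top$ to $L$ satisfies $V_0(L')+\delta(x)<V_0(L)$ for small $\eta>0$. Thus, a linx objective for $L'$ plus that one link function already improves on the right-hand side of \eqref{eq:key} at $x$.
\end{remark}

\section{Computing with chains through the spectrum}\label{sec:grid}

\subsection{A convex program of polynomial size}

For $1\le i\le j\le n$, let $C^{i,j}$ be obtained from $C$ by moving each eigenvalue to the nearest point of $[\lambda_j,\lambda_i]$. So $C^{k,k}=\lambda_kI$ and $C^{1,n}=C$. For $i<j$, we have two links to $C^{i,j}$:
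\begin{itemize}
\item $\lambda_jI$ gives an ascending link from $C^{i+1,j}$, with link function $\delta^{\uparrow}_{i,j}$;
\item $\lambda_iI$ gives a descending link from $C^{i,j-1}$, with link function $\delta^{\downarrow}_{i,j}$.
\end{itemize}
We regard these links as the arcs of a triangular grid. Each of the $2^{n-1}$ paths from a node $(k,k)$ to $(1,n)$ is a chain for $C$.

At each node, we may also use a continuous concave function $\psi_{i,j}\ge\Phi(\cdot\,;C^{i,j})$ on $P$. The default is $h(\cdot\,;C^{i,j})$. By Theorem~\ref{thm:dom}, any convex combination of standard objectives for $C^{i,j}$ also qualifies. Define $g_{k,k}:=s\log\lambda_k$, and for $i<j$,
\begin{equation}\label{eq:dp}
g_{i,j}:=\min\left\{\psi_{i,j}\,,~~g_{i+1,j}+\delta^{\uparrow}_{i,j}\,,~~g_{i,j-1}+\delta^{\downarrow}_{i,j}\right\}.
\end{equation}
The \emph{grid bound} is $\zG(C,s):=\max\{g_{1,n}(x):x\in P\}$.

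\begin{theorem}\label{thm:grid}
The grid bound is the optimal value of a convex program with $O(n^2)$ variables and constraints. It satisfies
\[
\zC(C,s)\le\zG(C,s)\le\max_{x\in P}\,\min\left\{\psi_{1,n}(x),\,g_{1/\lambda_1}(x),\dots,g_{1/\lambda_n}(x)\right\},
\]
where $g_\gamma$ is as in Theorem~\ref{thm:allgamma}. In particular, it dominates the NLP-Id bounds at both ends of the forbidden region, and any standard bound whose objective is taken as $\psi_{1,n}$.
\end{theorem}

\begin{proof}
Introduce a variable $v_{i,j}$ for each node, with $v_{k,k}=s\log\lambda_k$. Maximize $v_{1,n}$ subject to $x\in P$ and
\[
v_{i,j}\le\psi_{i,j}(x),\qquad v_{i,j}\le v_{i+1,j}+\delta^{\uparrow}_{i,j}(x),\qquad v_{i,j}\le v_{i,j-1}+\delta^{\downarrow}_{i,j}(x)\qquad(i<j).
\]
This program has value $\zG$, and it is convex by Lemma~\ref{lem:link}. Induction on $j-i$, using Lemma~\ref{lem:rules}(i), gives $g_{i,j}\ge\Phi(\cdot\,;C^{i,j})$. Along the path from $(k,k)$ through $(1,k)$ to $(1,n)$, the objective telescopes to $g_{1/\lambda_k}$.
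\end{proof}

With the default choice of the $\psi_{i,j}$, the recursion \eqref{eq:dp} gives the value of $g_{1,n}$, and a supergradient, from $O(n^2)$ factorizations of matrices of order $n$. The results below hold for every choice of the $\psi_{i,j}$.

\subsection{Homogeneous covariance matrices}

We say that $C$ is \emph{homogeneous} if every power of $C$ has a constant diagonal. Then so does every function of $C$. Any covariance matrix that is invariant under a transitive group of permutations is homogeneous. For these matrices, each grid path gives a bound in closed form. For $s=n/2$, one of them cannot be improved using the eigenvalues alone.

\begin{theorem}\label{thm:pair}
If $C\in\Spp$ is homogeneous and $n=2s$, then
\begin{equation}\label{eq:pair}
\zM(C,s)\le\zG(C,s)\le\sum_{k=1}^s\log\frac{\lambda_k+\lambda_{n+1-k}}2\,.
\end{equation}
If $s$ is a power of two, then for every positive spectrum, some homogeneous $C$ attains equality throughout.
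\end{theorem}

\begin{proof}
At $x=\e/2$, each grid link has gradient $\diag(K-K')$, where the matrices $K,K'$ from the proof of Lemma~\ref{lem:link} are functions of $C$. This gradient is a multiple of $\e$. So $\e/2$ maximizes the objective of every grid path over $P$, and $\zG$ is at most the value of any path at $\e/2$. By \eqref{eq:delta} with $R=I$,
\[
\delta^{\uparrow}_{i,j}(\e/2)=i\log\frac{\lambda_i+\lambda_j}{\lambda_{i+1}+\lambda_j}\,,\qquad
\delta^{\downarrow}_{i,j}(\e/2)=(n+1-j)\log\frac{\lambda_i+\lambda_j}{\lambda_i+\lambda_{j-1}}\,.
\]
Let $m_k:=(\lambda_k+\lambda_{n+1-k})/2$. Starting at $(s+1,s+1)$ and moving to $(s,s+1)$ gives the value $s\log m_s$. Then, for $k=s-1,\dots,1$, we move from $(k+1,n-k)$ through $(k+1,n+1-k)$ to $(k,n+1-k)$, which adds $k\log(m_k/m_{k+1})$. The total is $\sum_{k=1}^s\log m_k$.

For the last statement, let $Q$ be an orthogonal matrix of order $s$ with entries $\pm s^{-1/2}$. Let $B_1:=Q\Diag(\lambda_1,\dots,\lambda_s)Q^\top$, let $B_2:=Q\Diag(\lambda_n,\dots,\lambda_{s+1})Q^\top$, and let
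\[
C:=\frac12\begin{pmatrix}B_1+B_2&B_1-B_2\\B_1-B_2&B_1+B_2\end{pmatrix}.
\]
This matrix has the prescribed spectrum. It is homogeneous, because it has an orthonormal basis of eigenvectors with entries $\pm n^{-1/2}$. Its leading block has determinant $\prod_km_k$.
\end{proof}

\begin{remark}
The spectral bound of \cite{KLQ} is $\sum_{k=1}^s\log\lambda_k$. The right-hand side of \eqref{eq:pair} is known from \cite{BW,Knott}. For $n=2s$, their inequality says that it bounds the \emph{average} of $\ldet C_{S,S}$ and $\ldet C_{N\setminus S,N\setminus S}$, for every $C\in\Spp$ and $|S|=s$. For homogeneous $C$, we have bounded each of the two terms.
\end{remark}

\subsection{Circulant and AR(2) covariance matrices}

Finally, we show that the grid bound can close a gap that no mixture of the earlier bounds can. Let $\varphi:[-1,1]\to(0,\infty)$ be continuous and strictly monotone. For $n=2s$, let $C^{(n)}$ be the symmetric circulant matrix with eigenvalue $\varphi(\theta_k)$ at frequency $k$, where $\theta_k:=\cos(2\pi k/n)$ for $k=0,\dots,n-1$.

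\begin{theorem}\label{thm:sep}
Suppose that none of the functions
\[
\varphi(\theta)\varphi(-\theta),\qquad\varphi(\theta)+\varphi(-\theta),\qquad1/\varphi(\theta)+1/\varphi(-\theta)
\]
is constant. Then there is a $c>0$ such that, for all sufficiently large $n=2s$, every standard bound is at least $\zM(C^{(n)},s)+cn$. The same holds if BQP and complementary BQP objectives are allowed in the mixture. In contrast, $\zG(C^{(n)},s)=\zM(C^{(n)},s)$ for all $n=2s$.
\end{theorem}

\begin{proof}
Write $C:=C^{(n)}$. Its extreme eigenvalues are $\varphi(\pm1)$, which do not depend on $n$. As functions of $\theta$, let $u:=\varphi(\theta)$, $l:=\varphi(-\theta)$, and $m:=(u+l)/2$. Because $\theta_{k+s}=-\theta_k$, the spectrum splits into the pairs $\{u,l\}$ at $\theta_0,\dots,\theta_{s-1}$. By monotonicity, these are the pairs $\{\lambda_k,\lambda_{n+1-k}\}$. The principal submatrix on the even indices, or on the odd indices, is a circulant with eigenvalues $m(\theta_0),\dots,m(\theta_{s-1})$. So Theorem~\ref{thm:pair} gives
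\[
\zG=\zM=\textstyle\sum_{k=0}^{s-1}\log m(\theta_k).
\]

It now suffices to show that each of the other objectives is at least $\zM+cn$ at $x=\e/2$. The hypotheses are preserved when $\varphi$ is replaced by $1/\varphi$, so we need not treat the complementary versions. In each case, we bound the value below by
\begin{equation}\label{eq:loss}
\zM+\textstyle\sum_{k=0}^{s-1}\Lambda(\theta_k),
\end{equation}
where $\Lambda\ge0$ is jointly continuous in $\theta$ and one or two scalar parameters, and does not depend on $n$.

\smallskip
\noindent\emph{NLP.}
By Lemma~\ref{lem:nlpfact}, it suffices to consider $f(\e/2;C,D)$ with $D\succeq C$. This is convex in $\log d$, because $\det(C+D)=\sum_S\det C_{S,S}\,d^{N\setminus S}$, and it is invariant under cyclic shifts of $d$. So it does not increase when $D$ is replaced by $\bar dI$, where $\bar d$ is the geometric mean of $d$. A unit eigenvector $v$ for $\lambda_{\max}$ has entries $\pm n^{-1/2}$. From $D\succeq\lambda_{\max}vv^\top$, we get $\lambda_{\max}v^\top D^{-1}v\le1$. So the harmonic mean of $d$, and hence $\bar d$, is at least $\lambda_{\max}$. Each pair contributes $\log\frac{(u+\bar d)(l+\bar d)}{4\bar d}$, which gives \eqref{eq:loss} with
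\[
\Lambda=\log\left(1+\frac{(\bar d-u)(\bar d-l)}{4\bar dm}\right).
\]
This is positive at $\theta=0$.

\smallskip
\noindent\emph{Linx.}
By \eqref{eq:CB}, the objective is convex in $(\log a,\log b)$. So we may again assume that $a$ and $b$ are constant vectors, say $a=\gamma b$. Each pair contributes $\frac12\log\frac{(\gamma u^2+1)(\gamma l^2+1)}{4\gamma}$, which gives
\[
\Lambda=\frac12\log\left(1+\frac{(\gamma ul-1)^2}{4\gamma m^2}\right).
\]
This does not vanish identically, because $ul$ is not constant.

\smallskip
\noindent\emph{BQP.}
Take $(\e/2,Y)$ to be the average of the two feasible points given by the even and the odd indices. Then $C\circ Y$ has the eigenvalues $m(\theta_k)/2$, each twice. This gives
\[
\Lambda=\log\left(1+\frac{(\gamma m-1)^2}{4\gamma m}\right),
\]
which does not vanish identically, because $m$ is not constant.

\smallskip
\noindent\emph{Factorization.}
Here $\mu_k=(\lambda_k-t)/2$. Let $\nu:=t+\bar\mu$. From $\mu_n\le\bar\mu\le\frac1s\sum_k\mu_k$, we get $(\lambda_{\min}+t)/2\le\nu\le\lambda_{\max}$. So $(t,\nu)$ lies in a fixed compact set. Define
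\[
\chi(\mu):=\begin{cases}\mu/\nu,&0\le\mu\le\nu-t;\\[2pt]
\log\frac{\mu+t}{\nu}+\frac{\nu-t}\nu,&\mu\ge\nu-t.\end{cases}
\]
Then $\fF(\e/2)=\sum_k\chi(\mu_k)+s\left(\log\nu-\frac{\nu-t}\nu\right)$, which gives
\[
\Lambda=\left[\chi\big(\tfrac{u-t}2\big)+\chi\big(\tfrac{l-t}2\big)-\chi(m-t)\right]
+\left[\chi(m-t)-\tfrac{\nu-t}\nu-\log\tfrac m\nu\right].
\]
The second bracket is zero for $m\ge\nu$, and it equals $\frac m\nu-1-\log\frac m\nu>0$ for $m<\nu$. The first bracket is nonnegative, because $\chi$ is concave and $\chi(0)=0$. It is positive if $m>\nu$ and $|\theta|<1$, because then $u,l>t$ and $\chi$ is not linear on $[0,m-t]$. As $m$ is continuous and not constant, $\Lambda$ does not vanish identically.

\smallskip
In the first three cases, $\Lambda\to\infty$ uniformly in $\theta$ as the parameter tends to $0$ or $\infty$ within its range. So, in all cases, $\Lambda\ge1$ outside a compact set of parameters. On that set, $\frac1s\sum_{k<s}\Lambda(\theta_k)$ converges uniformly to $\frac1\pi\int_0^\pi\Lambda(\cos\xi)\,d\xi$. This integral is a continuous and positive function of the parameters, so it has a positive minimum. Hence \eqref{eq:loss} is at least $\zM+cn$, for some $c>0$ and all large $n$.
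\end{proof}

\begin{example}
For $0<|\rho|<1$, let $\varphi(\theta):=(1+\rho^2-2\rho\theta)^{-2}$. Then $C^{(n)}$ is the covariance matrix of the circular AR(2) process with double characteristic root $\rho$. Both $\varphi$ and $1/\varphi$ are strictly convex, and $\varphi(\theta)\varphi(-\theta)=((1+\rho^2)^2-4\rho^2\theta^2)^{-2}$. So Theorem~\ref{thm:sep} applies. For $s=n/2$, a single chain with $n-1$ links proves optimality without branching, while every mixture of NLP, linx, factorization and BQP bounds leaves a gap of order $n$. This chain starts from NLP-Id with $\gamma=1/\lambda_{s+1}$, inside the forbidden region. \hfill$\clubsuit$
\end{example}

\end{document}
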